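# A BEST APPROXIMATION THEOREM FOR THE COMPOSITE STEP BICONJUGATE GRADIENT METHOD IN FINITE PRECISION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bank and Chan proved that the composite step biconjugate gradient method is quasi-optimal, assuming exact arithmetic and a discrete inf-sup condition. We remove both assumptions for the three-term Lanczos form of the method. The matrix may be any nonsingular matrix, including a defective one, and global biorthogonality may be lost. We assume instead that the local errors are below a fixed negative power of three quantities: a measure of nearness to Lanczos breakdown, the resolvent norm outside small discs about the eigenvalues, and the imbalance between the two Lanczos sequences. Every iterate kept by the composite step rule is then quasi-optimal, up to additive roundoff terms. Without the condition on the imbalance we prove a polynomial convergence bound on the discs. An example within our error model shows that, in this last result, the discs cannot be replaced by the field of values.

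**Key words.** Biconjugate Gradients, Nonsymmetric Linear Systems, Roundoff Error, Defective Matrices.

**AMS(MOS) subject classifications.** 65F10, 65G50

## 1. Introduction.

We study the composite step biconjugate gradient method (CSBCG) for

$$Ax=r_0, \tag{1}$$

where $A$ is a nonsingular $n\times n$ matrix. The method skips those biconjugate gradient iterates at which the residual norm has a spike. Bank and Chan [3, Theorem 4.1] showed that the remaining iterates satisfy

$$|||x-x_k|||\le(1+\Gamma/\delta_*)\inf_{v\in\mathcal V_k}|||x-v|||. \tag{2}$$

Here $\mathcal V_k$ is the Krylov subspace, $\Gamma$ is a continuity constant, and $\delta_*$ is an assumed lower bound for the discrete inf-sup constants. The summand 1 can be dropped [19], [10], and related estimates appear in [9]. These results rest on exact Galerkin orthogonality, which roundoff quickly destroys.

For Hermitian matrices, convergence in finite precision is explained by the work of Paige [12] and Greenbaum [6]; see also [5], and [8] for indefinite systems. For nonsymmetric matrices, Bai [2] analyzed the local errors of the Lanczos process. Tong and Ye [18], whose work is closest to ours, bounded the computed residuals by polynomials in a perturbed matrix, with a perturbation that depends on the conditioning of the computed basis. Paige, Panayotov and Zemke [13] identified the computed process with an exact one for a perturbed augmented matrix, but there too the perturbation need not be small.

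We assume nothing about the computed basis as a whole. Our main result, Theorem 4.3, states that each iterate kept by the composite step rule satisfies

$$\|r_0-Ax_k\|\le 8\kappa\mu^2\|q(A)x\|+\epsilon^{1/3}\max_{\Omega_\delta}|q|+\epsilon^{1/2} \tag{3}$$

for every polynomial $q$ of degree at most $k$ with $q(0)=1$. The vectors $q(A)x$ are exactly the errors $x-v$ in (2). The matrix and the Lanczos coefficients are scaled to have size at most one, $\kappa$ bounds the spectral projectors of $A$, $\mu$ bounds the Lanczos vectors, $\epsilon$ bounds the local errors, and $\Omega_\delta$ consists of the discs of radius $\delta$ about the eigenvalues. For Jordan blocks of size at most $d$, the required precision is $O(d\log(nk/\delta))$ bits, plus logarithmic terms for the conditioning of the Jordan basis, the nearness to breakdown, and the imbalance of the two sequences.

Like the inf-sup condition, our breakdown hypothesis is a posteriori, although it involves only a few computed scalars per step. Some hypothesis of this kind is needed, because the shadow vector can produce almost arbitrary recurrence coefficients [7]. The absolute constant in our precision requirement is large. We verify the error model for the three-term recurrences, and not for the coupled two-term implementations in [3, §5].

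In section 2, we show that local biorthogonality gives an almost invariant splitting for the transfer matrices of the recurrence. In section 3, we prove that solutions on one side of this splitting cannot grow much. This is the main step. In section 4, we derive the convergence theorems, and section 5 contains the example.

The reliance on local biorthogonality follows [12] and [16]. In exact arithmetic the identities of Lemma 2.2 are classical for Jacobi matrices [17]. The link between resolvent sets and such splittings is found in [1], [11], and the use of a Wronskian to control one of two consecutive approximants in [4].

## 2. The Perturbed Lanczos Process.

Norms are Euclidean, data may be complex, and $^t$ denotes the transpose without conjugation. A preconditioner $B$ is included by replacing $A$ and $r_0$ with $B^{-1}A$ and $B^{-1}r_0$, and counting the errors of the solves among the local errors.

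An *$\epsilon$-run* of length $m$ consists of vectors and scalars satisfying

$$\begin{aligned}Av_j&=\beta_{j-1}v_{j-1}+\alpha_jv_j+\gamma_jv_{j+1}+f_j,\\ A^tw_j&=\gamma_{j-1}w_{j-1}+\alpha_jw_j+\beta_jw_{j+1}+\tilde f_j\end{aligned} \tag{4}$$

for $1\le j\le m$, with $v_1=r_0$, $v_0=w_0=0$, $\beta_0=\gamma_0=0$, and

$$\|f_j\|,\ \|\tilde f_j\|,\ |w_j^tv_{j+1}|,\ |w_{j+1}^tv_j|,\ |w_i^tv_i-1|\le\epsilon\qquad(1\le i\le m+1). \tag{5}$$

We divide $A$ and the coefficients by a common number, and choose $\mu\ge1$ and $\theta>0$, so that for positive indices

$$\|A\|,|\alpha_j|\le1,\qquad\theta\le|\beta_j|,|\gamma_j|\le1,\qquad\|v_i\|,\|w_i\|\le\mu. \tag{6}$$

The numbers $\mu$ and $\theta$ quantify the absence of Lanczos breakdown. If $\|v_i\|=\|w_i\|$, then $\mu^{-2}$ is essentially the smallest cosine $|w_i^tv_i|/(\|w_i\|\|v_i\|)$.

**LEMMA 2.1.** *Let the steps*

$$s=Av_j-\beta_{j-1}v_{j-1},\quad\alpha_j=w_j^ts,\quad s\leftarrow s-\alpha_jv_j,\quad\tilde s=A^tw_j-\gamma_{j-1}w_{j-1}-\alpha_jw_j,$$
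$$\beta_j=\tilde s^ts/\gamma_j,\qquad v_{j+1}=s/\gamma_j,\qquad w_{j+1}=\tilde s/\beta_j$$

*be performed with any scalings $\gamma_j\neq0$ and unit roundoff $\mathbf u\le1/(100n)$, without underflow or overflow. If (6) holds and $w_1^tv_1=1+O(n\mu^2\mathbf u)$, the result is an $\epsilon$-run with $\epsilon=O(mn^{3/2}\mu^2\mathbf u/\theta)$.*

*Proof.* Put $\eta=n^{3/2}\mu^2\mathbf u$. The standard rounding bounds give $\|f_j\|,\|\tilde f_j\|=O(\eta/\mu)$. Since $\|s\|\|\tilde s\|=O(\mu^2|\beta_j\gamma_j|)$, they also give $w_{j+1}^tv_{j+1}=1+O(\eta)$. The definition of $\alpha_j$ then gives $\gamma_jw_j^tv_{j+1}=O(\eta)$. Evaluating $w_j^tAv_j$ from both lines of (4), we obtain $\beta_jw_{j+1}^tv_j=\beta_{j-1}w_j^tv_{j-1}+O(\eta)$. Hence $\beta_jw_{j+1}^tv_j=O(j\eta)$. □

Let $V_k=[v_1\cdots v_k]$. Let $T_k$ be the $k\times k$ tridiagonal matrix with diagonal $\alpha_j$, superdiagonal $\beta_j$ and subdiagonal $\gamma_j$. The computed iterate may be any $x_k$ such that, for some $y$,

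$$\|T_ky-e_1\|\le\epsilon\|y\|,\qquad\|x_k-V_ky\|\le\epsilon\|y\|. \tag{7}$$

A backward stable solve and a rounded product achieve this with $\epsilon=O(k^2\mu\mathbf u)$.

Define $P_1=1$, $P_{j+1}(z)=\det(z-T_j)/(\gamma_1\cdots\gamma_j)$, and

$$\rho_j=\|v_{j+1}\|/|P_{j+1}(0)|. \tag{8}$$

If $T_j$ is nonsingular, this is the usual residual estimate $|\gamma_je_j^tT_j^{-1}e_1|\,\|v_{j+1}\|$. Otherwise it is infinite, which cannot happen twice in succession [3, Theorem 2.1]. We call $k$ *retained* if

$$\rho_k\le2\max(\rho_{k-1},\rho_{k+1}). \tag{9}$$

At least one of any two consecutive indices is retained. The rule of Bank and Chan [3, (50)] skips $x_k$ when $\rho_k>\max(\rho_{k-1},\rho_{k+1})$. If it keeps $x_k$, either this test failed, or $x_{k-1}$ was skipped and $\rho_k<\rho_{k-1}$. In both cases $k$ is retained. The factor 2 leaves room for an inexact test.

For the rest of sections 2–4, fix $k\ge1$ and an $\epsilon$-run of length $m=k+1$ satisfying (6). Let $\Lambda$ be the spectrum of $A$, and let $0<2\delta\le\min_{\lambda\in\Lambda}|\lambda|$. Set $\Omega_\delta=\{z:\operatorname{dist}(z,\Lambda)\le\delta\}$, $\|q\|_\delta=\max_{\Omega_\delta}|q|$, and

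$$\tau=\delta n^{-2}(2m)^{-41},\qquad\mathcal R=\max_{\operatorname{dist}(z,\Lambda)\ge\tau}\|(z-A)^{-1}\|. \tag{10}$$

Our standing hypothesis is that some number $N$ satisfies

$$N\ge\mu\mathcal R/\theta,\qquad\epsilon\le N^{-C}, \tag{11}$$

where $C$ is a sufficiently large absolute constant. Since $\mathcal R\ge1/\tau$, the numbers $2,n,m,1/\delta$ are at most $N$.

We write $a\preceq b$ if $a\le N^cb$ for an absolute $c$, and $a\asymp b$ if also $b\preceq a$. The symbol $\mathcal O(t)$ denotes a quantity of norm $\preceq t$. Only finitely many exponents $c$ occur, and none depends on $C$, which is chosen last.

Let $H_0=\{z:\operatorname{dist}(z,\Lambda)<\tau\}$ and $R=10\mu^2/\theta$. For an open set $H$, put $X(H)=\{|z|\le R\}\setminus H$. Choose $b_l$ with $b_l^2=\beta_l\gamma_l$, and for $l\ge1$ define

$$M_l=\frac1{b_l}\begin{bmatrix}0&b_l^2\\-1&z-\alpha_l\end{bmatrix},\quad c_l=\frac{b_l}{\gamma_l},\quad\Phi_{ij}=M_j\cdots M_{i+1},\quad c_{ij}=c_{i+1}\cdots c_j. \tag{12}$$

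Since $\det M_l=1$, both $\Phi_{ij}$ and its inverse are matrix polynomials, and they have equal norms.

Put $g_{ij}(z)=w_i^t(z-A)^{-1}v_j$. On $X(H_0)$, equation (4) gives

$$(z-\alpha_j)g_{ij}-\beta_{j-1}g_{i,j-1}-\gamma_jg_{i,j+1}=w_i^tv_j+\mathcal O(\epsilon), \tag{13}$$

$$(z-\alpha_i)g_{ij}-\gamma_{i-1}g_{i-1,j}-\beta_ig_{i+1,j}=w_i^tv_j+\mathcal O(\epsilon). \tag{14}$$

For $0\le l\le m$, let

$$h_l=\beta_lg_{l+1,l},\qquad Q_l=\begin{bmatrix}1+h_l&-b_l^2g_{ll}\\ g_{l+1,l+1}&-h_l\end{bmatrix}. \tag{15}$$

**LEMMA 2.2.** *There are rank one projectors $\Pi_l=Q_l+\mathcal O(\epsilon)$, analytic near $\mathbb C\setminus H_0$, with $\Pi_0=Q_0$. On $X(H_0)$,*

$$\Pi_lM_l=M_l\Pi_{l-1}+\mathcal O(\epsilon),\qquad\gamma_lg_{l,l+1}=h_l+\mathcal O(\epsilon).$$

*On $|z|=R$, we have $\|\Pi_lM_l\|\le\theta/|b_l|$.*

*Proof.* Put $\zeta=z-\alpha_l$ and $h_l'=\gamma_lg_{l,l+1}$. Subtracting (13) from (14) at $(l,l)$ gives $h_l-h_l'=h_{l-1}-h_{l-1}'+\mathcal O(\epsilon)$. Summing, $h_l'=h_l+\mathcal O(\epsilon)$, and so

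$$\zeta g_{ll}=1+h_{l-1}+h_l+\mathcal O(\epsilon).$$

Next use (13) at $(l+1,l)$, (14) at $(l,l-1)$, and (5). They show that $b_l^2g_{l+1,l+1}-\zeta h_l$ and $b_{l-1}^2g_{l-1,l-1}-\zeta h_{l-1}$ both equal $-\beta_l\beta_{l-1}g_{l+1,l-1}+\mathcal O(\epsilon)$. Multiplying out, we find that $Q_lM_l$ and $M_lQ_{l-1}$ both equal

$$\frac1{b_l}\begin{bmatrix}b_l^2g_{ll}&-b_l^2h_{l-1}\\ h_l&-\beta_l\beta_{l-1}g_{l+1,l-1}\end{bmatrix}+\mathcal O(\epsilon). \tag{16}$$

Hence $\det Q_l=\det Q_{l-1}+\mathcal O(\epsilon)$. Since $\det Q_0=0$, we get $\det Q_l=\mathcal O(\epsilon)$. This extends to $|z|\ge R$ by the maximum principle, because $\det Q_l$ vanishes at infinity. As $Q_l$ has trace one,

$$\Pi_l=\tfrac12I+(1-4\det Q_l)^{-1/2}(Q_l-\tfrac12I)$$

is a rank one projector with the stated properties. On $|z|=R$ we have $|g_{ij}|\le\theta/9$, and the last claim follows from (16). □

At each $z\in X(H_0)$ choose a unit vector $s_l$ in the range of $\Pi_l$. Choose $u_l$ in its kernel so that $Y_l=[s_l\ u_l]$ has determinant one. Then $\|u_l\|=\|\Pi_l\|$, so $\|Y_l^{\pm1}\|\preceq1$. The matrix $Y_l^{-1}M_lY_{l-1}$ has determinant one and, by Lemma 2.2, off-diagonal entries $\mathcal O(\epsilon)$. Denoting its $(1,1)$ entry by $d_l$, we obtain

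$$Y_l^{-1}M_lY_{l-1}=\operatorname{diag}(d_l,d_l^{-1})+\mathcal O(\epsilon),\qquad|d_l|\asymp1.$$

The function $|d_l|=\|\Pi_lM_ls_{l-1}\|$ is continuous in $z$. On $|z|=R$, Lemma 2.2 gives $|d_l||c_l|^{\pm1}\le1$, and hence $|d_l|\le1$. Set $d_{ij}=d_{i+1}\cdots d_j$ and $\sigma_{ij}=|d_{ij}|$.

**LEMMA 2.3.** *Let $K\preceq1$. At any point of $X(H_0)$ where $\sigma_{i'j'}\le K$ for all $i\le i'\le j'\le j$,*

$$\Phi_{ij}=d_{ij}^{-1}Y_j\left(\operatorname{diag}(d_{ij}^2,1)+\mathcal O(\epsilon)\right)Y_i^{-1}. \tag{17}$$

*Proof.* Write $Y_l^{-1}M_lY_{l-1}=d_l^{-1}(\operatorname{diag}(d_l^2,1)+E_l)$, with $\|E_l\|\le\eta\preceq\epsilon$, and expand the product. A string of consecutive diagonal factors has norm at most $K^2$. The terms containing some $E_l$ therefore have total norm at most $K^2((1+\eta K^2)^m-1)\preceq\epsilon$. □

## 3. The Growth of the Transfer Matrices.

In this section we bound $\sigma_{ij}|c_{ij}|^{\pm1}$. In exact arithmetic such a bound follows from global biorthogonality. Here we show that, wherever one of these functions is large, it is comparable to the norm of a polynomial. The maximum principle can then be applied across the spectrum. We begin with two classical estimates; see [14], [15] for the facts used.

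**LEMMA 3.1.** *Let $E\subset\mathbb C$ be compact and connected, with diameter $\Delta>0$. Let $g_E$ be its Green function with pole at infinity, extended by zero, and $\omega_E$ its equilibrium measure. Then, for every $z$ and every Borel set $S$,*

$$g_E(z)\le2\sqrt{\operatorname{dist}(z,E)/\Delta},\qquad\omega_E(S)\le4\sqrt{\operatorname{diam}(S)/\Delta}. \tag{18}$$

*Proof.* Let $\psi(w)\sim\operatorname{cap}(E)\,w$ map $|w|>1$ conformally onto the unbounded component of $\mathbb C\setminus E$. For $a\in E$, apply Koebe's growth theorem to $\operatorname{cap}(E)/(\psi(1/\zeta)-a)$. Since $\operatorname{cap}(E)\ge\Delta/4$, this gives

$$|\psi(w)-a|\ge\operatorname{cap}(E)(|w|-1)^2/|w|\ge(\Delta/4)\log^2|w|,$$

which is the first estimate. By Jensen's formula, $\omega_E(\{|z-a|\le t\})$ is at most the mean of $g_E$ on $|z-a|=et$. That mean is at most $2\sqrt{et/\Delta}$, which gives the second. □

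If $H$ is a finite union of open discs with radii $t_i$, we call $\sum\sqrt{t_i}$ its *size*.

**LEMMA 3.2.** *Every such $H$ has an enlargement $H'\supset\overline H$, of at most $2^9$ times its size, each disc of which meets $H$, with the following property. Let $z_0\notin H'$ lie in a bounded domain $D$. Let $\Psi$ be a matrix polynomial with $\|\Psi\|\le1$ on $\partial D\setminus\overline H$ and $\|\Psi\|\le K$ on $\partial D$, where $K\ge1$. Then $\|\Psi(z_0)\|\le K^{1/4}$.*

*Proof.* Let $a_i$ be the centers, and put $W(z,t)=\sum_{|a_i-z|\le t}\sqrt{t_i}$. Call $z$ *crowded* if $W(z,t)>\sqrt t/128$ for some $t>0$. Every point within $2t_i$ of $a_i$ is crowded.

By the Vitali covering lemma, there are disjoint closed discs satisfying this inequality whose open sixfold dilates cover the crowded points. Each contains some $a_i$, so there are finitely many. Let $H'$ be the union of the dilates. Its size is at most $128\sqrt6<2^9$ times that of $H$.

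Let $F$ be the unbounded component of $\mathbb C\setminus D$, and $\hat D$ the component of $\mathbb C\setminus F$ containing $z_0$. Then $\partial\hat D\subset\partial D$. Put $y_0=\operatorname{dist}(z_0,F)$. The map $z\mapsto1/(z-z_0)$ sends $F\cup\{\infty\}$ to a compact connected set $E$ of diameter at least $1/y_0$. It sends the harmonic measure $\omega$ of $\hat D$ at $z_0$ to $\omega_E$.

Since $z_0$ is not crowded, $y_i=|a_i-z_0|>2t_i$. The image of the $i$th closed disc therefore has diameter at most $8t_i/y_i^2$. If that disc meets $F$, then $y_i\ge y_0/2$. By (18),

$$\omega(\overline H)\le4\sqrt{8y_0}\sum_{y_i\ge y_0/2}\frac{\sqrt{t_i}}{y_i}\le4\sqrt{8y_0}\int_{y_0/2}^\infty\frac{W(z_0,t)}{t^2}\,dt\le\frac14.$$

The result follows because $\log\|\Psi\|$ is subharmonic. □

Let $H^*$ denote the result of $\lceil\log_2m\rceil$ successive enlargements of $H$. Its size is at most $(2m)^9$ times that of $H$.

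**LEMMA 3.3.** *Let $L\ge2$ and $K=L^6$, and suppose that $H^*\subset\{|z|<R\}$. Let $\phi_1,\dots,\phi_m$ be positive continuous functions on $X(H)$, bounded by $L$ there and by 1 on $|z|=R$. Put $\phi_{ij}=\phi_{i+1}\cdots\phi_j$. Suppose that for each $i<j$ there is a matrix polynomial $\Psi_{ij}$ with*

$$L^{-1}\phi_{ij}\le\|\Psi_{ij}\|\le L\phi_{ij}$$

*at every point of $X(H)$ where $\phi_{ij}\ge L$ and $\phi_{i'j'}\le K^2$ for all $i\le i'\le j'\le j$. Then $\phi_{ij}\le K$ on $X(H^*)$ for all $i\le j$.*

*Proof.* Let $H^{(p)}$ be the $p$th enlargement. We show by induction that $\phi_{ij}\le K$ on $X(H^{(p)})$ when $j-i\le2^p$. This is clear for $p=0$.

Let $j-i\le2^{p+1}$. Splitting each product in two, we have $\phi_{i'j'}\le K^2$ on $X(H^{(p)})$ for all subintervals. Suppose that $z_0\in X(H^{(p+1)})$ and $\phi_{ij}(z_0)>L$. Let $D$ be the component containing $z_0$ of

$$\{z:\ |z|<R,\ z\notin\overline{H^{(p)}},\ \phi_{ij}(z)>L\}.$$

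The comparison with $\Psi_{ij}$ holds on $\overline D$, which does not meet $|z|=R$. Thus $\|\Psi_{ij}\|\le LK^2$ on $\partial D$. On $\partial D\setminus\overline{H^{(p)}}$ we have $\phi_{ij}=L$, so $\|\Psi_{ij}\|\le L^2$. Lemma 3.2 gives $\|\Psi_{ij}(z_0)\|\le L^2K^{1/2}$. Hence $\phi_{ij}(z_0)\le L^3K^{1/2}=K$. □

From now on, $H=(H_0^*)^*$. Its size is at most $n\sqrt\tau(2m)^{18}$, so the sum of its radii is at most $\delta/(100m^2)$. Each component of $H$ contains an eigenvalue. In particular, $\overline H\subset\Omega_\delta$ and $0\in X(H)$.

**THEOREM 3.4.** *Under (11), we have on $X(H)$*

$$\sigma_{ij}|c_{ij}|^{\pm1}\preceq1,\qquad\|\Phi_{ij}\|\preceq1/\sigma_{ij}\qquad(0\le i\le j\le m). \tag{19}$$

*Proof.* First apply Lemma 3.3 on $X(H_0)$ with $\phi_{ij}=\sigma_{ij}$ and $\Psi_{ij}=\Phi_{ij}$. At the points in question Lemma 2.3 applies, and the matrix in parentheses in (17) has norm between $\sigma_{ij}^2/2$ and $2\sigma_{ij}^2$. So the hypotheses hold with $L$ a fixed power of $N$. Using (17) again, we conclude that

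$$\sigma_{ij}\preceq1,\qquad\|\Phi_{ij}^{\pm1}\|\preceq1/\sigma_{ij}\qquad\text{on }X(H_0^*). \tag{20}$$

Next we apply Lemma 3.3 on $X(H_0^*)$ with $\phi_{ij}=\sigma_{ij}/|c_{ij}|$ and a larger power $L$ of $N$. To construct $\Psi_{ij}$, set

$$G_{ij}=\begin{bmatrix}\gamma_i\beta_jg_{ij}&\gamma_ig_{i,j+1}\\ \beta_jg_{i+1,j}&g_{i+1,j+1}\end{bmatrix}.$$

Equations (14) and (13) say that

$$\begin{aligned}G_{ij}&=c_i^{-1}M_iG_{i-1,j}+\text{constant}+\mathcal O(\epsilon),\\ G_{ij}&=c_jG_{i,j-1}M_j^t+\text{constant}+\mathcal O(\epsilon).\end{aligned} \tag{21}$$

The constants contain inner products between distant Lanczos vectors. We use only that they do not depend on $z$.

Fix $i\le l\le j$. Use (21) to move the first index of $G_{ll}$ up to $j$, and then the second down to $i$. This expresses $G_{ll}$ as the sum of a matrix polynomial, the term $c_{ij}\Phi_{lj}^{-1}G_{ji}\Phi_{il}^t$, and at most $m$ terms

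$$c_{i'j'}\Phi_{lj'}^{-1}\,\mathcal O(\epsilon)\,\Phi_{i'l}^t,\qquad i\le i'\le l\le j'\le j.$$

By (20), the terms other than the polynomial are $\mathcal O(1/\phi_{ij})$ and $\mathcal O(\epsilon/\phi_{i'j'})$, respectively.

Consider a point where $\phi_{ij}\ge L$ and all the subproducts are at most $K^2$. There $\phi_{i'j'}\ge\phi_{ij}K^{-4}\ge K^{-4}$, and (11) gives $\epsilon K^4\le1/L$. So $G_{ll}$ differs from the polynomial by $\mathcal O(1/L)$. The entries of $Q_l$ are, apart from signs and the summand 1, entries of $G_{ll}$. Hence there is a matrix polynomial $\tilde Q_l$, depending only on $i,j,l$, such that $\tilde Q_l=\Pi_l+\mathcal O(1/L)$ at all these points. For $l>i$ it follows that

$$Y_l^{-1}\tilde Q_lM_lY_{l-1}=d_l\left(\operatorname{diag}(1,0)+\mathcal O(1/L)\right).$$

The implied exponents do not depend on $L$, so we may choose $L$ to make the last error at most $1/(4m)$. The product of the matrices in parentheses then has norm between $1/2$ and $3/2$. Therefore

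$$\Psi_{ij}=c_{ij}^{-1}\,\tilde Q_jM_j\cdots\tilde Q_{i+1}M_{i+1}$$

satisfies the hypothesis of Lemma 3.3 when $L$ is a large enough fixed power of $N$. This proves $\sigma_{ij}/|c_{ij}|\preceq1$ on $X(H)$.

For $\phi_{ij}=\sigma_{ij}|c_{ij}|$, move the first index down to $i$ and the second up to $j$. The main term becomes $c_{ij}^{-1}\Phi_{il}G_{ij}\Phi_{lj}^{-t}$, and the error terms change in the same way. The rest of the argument, including the set $H$, is unchanged. □

## 4. Best Approximation in the Presence of Roundoff.

In this section, $q$ is any polynomial of degree at most $k$ with $q(0)=1$. Fix $\ell\in\{k,k+1\}$. The determinant recurrence for $T_j$ gives

$$\mathbf p:=(\beta_\ell P_\ell,\ P_{\ell+1})^t=c_{0\ell}\Phi_{0\ell}e_2.$$

Given a number $\chi_1$, define $\chi_2,\dots,\chi_{\ell+1}$ by

$$(\gamma_l\chi_l,\ \chi_{l+1})^t=c_{0l}^{-1}\Phi_{0l}\,(1,\ \chi_1)^t,\qquad1\le l\le\ell. \tag{22}$$

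Write $\boldsymbol\chi$ for this vector at $l=\ell$. Then $\det[\boldsymbol\chi\ \mathbf p]=1$.

**LEMMA 4.1.** *For each $z\notin H$, exactly one $\chi_1(z)$ puts $\boldsymbol\chi$ in the range of $\Pi_\ell$. The resulting $\chi_j$ are analytic near $\mathbb C\setminus H$, and on $X(H)$*

$$\chi_1=g_{11}+\mathcal O(\epsilon),\qquad\|\boldsymbol\chi\|\asymp1/\|\mathbf p\|\asymp\sigma_{0\ell}/|c_{0\ell}|\preceq1. \tag{23}$$

*Moreover, with $\mathcal L_j(\varphi)=\frac1{2\pi i}\oint_{\partial H}\varphi\chi_j\,dz$,*

$$\min(\rho_{\ell-1},\rho_\ell)\le\mu\left(|\mathcal L_\ell(q/z)|+|\mathcal L_{\ell+1}(q/z)|+2|\mathcal L_{\ell+1}(q)|\right). \tag{24}$$

*Proof.* Let $z\in X(H)$ and $a=(1+|g_{11}|^2)^{1/2}$. We may take $s_0=(1,g_{11})^t/a$ and $u_0=(0,a)^t$. Then $Y_0^{-1}(1,\chi_1)^t=(a,(\chi_1-g_{11})/a)^t$. By (17), the condition on $\boldsymbol\chi$ is a linear equation

$$(1+\mathcal O(\epsilon))(\chi_1-g_{11})=\mathcal O(\epsilon),$$

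which has a unique solution. Also by (17),

$$\mathbf p=c_{0\ell}(a\,d_{0\ell})^{-1}Y_\ell(e_2+\mathcal O(\epsilon)).$$

Since $\boldsymbol\chi=s_\ell/\det[s_\ell\ \mathbf p]$, this and (19) give (23).

For $|z|\ge R$ we have $|g_{ij}|\le1/9$. The first column of $\Pi_\ell$ is then proportional to $(1,t(z))^t$, where $|t|\le1$ and $zt(z)\to w_{\ell+1}^tv_{\ell+1}$ at infinity. The condition on $\boldsymbol\chi$ becomes $\chi_{\ell+1}=t\gamma_\ell\chi_\ell$, that is,

$$(z-T_\ell-t\,b_\ell^2e_\ell e_\ell^t)(\chi_1,\dots,\chi_\ell)^t=e_1.$$

The matrix subtracted from $z$ is tridiagonal, with norm at most $4<R$. The Neumann series gives a unique solution, with $\chi_\ell=O(z^{-\ell})$ at infinity. Near any $z\notin H$ the range of $\Pi_\ell$ is spanned by an analytic column, so unique solvability implies analyticity.

Let $\lambda_\infty=\lim_{z\to\infty}q\gamma_\ell\chi_\ell$. The residue theorem in the exterior of $H$ gives

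$$\chi_{\ell+1}(0)=-\mathcal L_{\ell+1}(q/z),\qquad\gamma_\ell\chi_\ell(0)=\lambda_\infty-\gamma_\ell\mathcal L_\ell(q/z),$$
$$(w_{\ell+1}^tv_{\ell+1})\,\lambda_\infty=\mathcal L_{\ell+1}(q).$$

Finally, $\det[\boldsymbol\chi\ \mathbf p]=1$ implies

$$1\le\left(|\gamma_\ell\chi_\ell(0)|+|\chi_{\ell+1}(0)|\right)\max(|P_\ell(0)|,|P_{\ell+1}(0)|).$$

Together with (8) and $|w_{\ell+1}^tv_{\ell+1}|\ge1/2$, these relations prove (24). □

The first theorem supplies the stability of $T_k$, which takes the place of the inf-sup condition. It also gives a counterpart of the polynomial estimate [3, Theorem 4.3].

**THEOREM 4.2.** *Let $A$ be nonsingular. Let an $\epsilon$-run of length $k+1$ satisfy (6) and (11), and let $k$ be retained. Then $T_k$ is nonsingular, $\|T_k^{-1}\|\le N^C$, and every $x_k$ satisfying (7) obeys*

$$\|r_0-Ax_k\|\le N^C\|q\|_\delta+\epsilon^{1/2}. \tag{25}$$

*Proof.* By (9), we can choose $\ell\in\{k,k+1\}$ with

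$$\rho_k\le2\min(\rho_{\ell-1},\rho_\ell). \tag{26}$$

Since $1/(2\mu)\le\|v_j\|\le\mu$, equations (8) and (26) give $\|\mathbf p(0)\|\preceq|P_{k+1}(0)|$. Now $P_{k+1}=c_{0k}[\Phi_{0k}]_{22}$. So (23) shows that $1/\sigma_{0k}\preceq|[\Phi_{0k}]_{22}|$ at $z=0$, and $T_k$ is nonsingular.

For $i\le j$, Cramer's rule shows that the $(i,j)$ and $(j,i)$ entries of $T_k^{-1}$ have moduli

$$|c_{i-1,j-1}|^{\pm1}\left|\frac{[\Phi_{0,i-1}]_{22}\,[\Phi_{jk}]_{22}}{b_j\,[\Phi_{0k}]_{22}}\right|_{z=0}.$$

By (19), these are $\preceq|c_{i-1,j-1}|^{\pm1}\sigma_{i-1,j}\preceq1$. Hence $\|T_k^{-1}\|\preceq1$.

It follows from (7) that $y=T_k^{-1}e_1+\mathcal O(\epsilon)$. Then (4) gives

$$\|r_0-Ax_k\|\le\rho_k+\mathcal O(\epsilon)\le\rho_k+\epsilon^{1/2}. \tag{27}$$

The contour $\partial H$ has length at most one, and $|z|\ge\delta$ on it. So (23), (24) and (26) give $\rho_k\preceq\|q\|_\delta$. □

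For the best approximation result we need two more quantities. Let $\kappa$ be the largest norm of a spectral projector of $A$, taken over all subsets of $\Lambda$. Define the *imbalance*

$$\nu=\max_{0\le i\le j\le m}\max\left(|c_{ij}|^2,|c_{ij}|^{-2}\right),\qquad c_{ij}^2=\prod_{l=i+1}^j\beta_l/\gamma_l.$$

In exact arithmetic with $\|v_j\|=\|w_j\|$, the number $|c_{0j}|^2$ is the ratio of the shadow residual norm to the residual norm. Thus $\nu$ measures how much this ratio varies.

**THEOREM 4.3.** *Assume the hypotheses of Theorem 4.2, and also that $N\ge\nu$. Then*

$$\|r_0-Ax_k\|\le8\kappa\mu^2\|q(A)x\|+\epsilon^{1/3}\|q\|_\delta+\epsilon^{1/2}. \tag{28}$$

*Proof.* An exact run is an $\epsilon$-run for every $\epsilon>0$, so we may assume $\epsilon>0$. Choose $\ell$ as in (26). We shall find a spectral projector $E$ of $A$ such that

$$\mathcal L_j(\varphi)=w_j^tE\varphi(A)r_0+\mathcal O(\epsilon^{1/2}\|q\|_\delta) \tag{29}$$

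for $j=\ell,\ell+1$ and $\varphi=q,\ q/z$.

Put $K=\epsilon^{-1/2}$ and $Z=\{z:\|\mathbf p(z)\|\le K\}\cup\overline H$. This set is compact and semialgebraic, so it has finitely many components and a piecewise analytic boundary. Call a component *large* if its diameter is at least $\delta$, and *small* otherwise. Split $H=H_L\cup H_S$ accordingly. Let $E$ be the spectral projector for the eigenvalues in $H_L$.

We first show that $\|\mathbf p\|\le2K$ on each large component $Z_1$. Let $\mathcal M$ be the maximum of $\|\mathbf p\|$ on $Z_1$. The Bernstein–Walsh inequality $\|\mathbf p\|\le\mathcal M\exp(m\,g_{Z_1})$ and (18) give $\|\mathbf p\|\le e\mathcal M$ within distance $\delta/(4m^2)$ of $Z_1$.

A component of $\overline H$ has diameter at most $\delta/(50m^2)$. If it lies in $Z_1$, it must meet $\{\|\mathbf p\|\le K\}$, since $Z_1$ is connected and larger. So each $z\in Z_1$ is within $\delta/(50m^2)$ of a point $z'\in Z_1$ with $\|\mathbf p(z')\|\le K$. By the Schwarz lemma,

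$$\|\mathbf p(z)-\mathbf p(z')\|\le2e\mathcal M\cdot\tfrac4{50}\le\mathcal M/2.$$

Hence $\mathcal M\le2K$.

Next, iterate the first relation in (21), starting from $G_{00}e_2=(0,g_{11})^t$, and compare with (22). This gives

$$\boldsymbol\chi-G_{\ell0}e_2=\text{polynomial}+c_{0\ell}^{-1}\Phi_{0\ell}e_2(\chi_1-g_{11})+\sum_{l=1}^\ell c_{l\ell}^{-1}\Phi_{l\ell}\,\mathcal O(\epsilon).$$

Since $N\ge\nu$, all $|c_{ij}|\asymp1$. By (20) and (23), on $X(H)$ we then have

$$\|\Phi_{l\ell}\|\preceq1/\sigma_{l\ell}\preceq1/\sigma_{0\ell}\preceq\|\mathbf p\|.$$

Thus $\chi_j-g_{j1}$ is a polynomial plus $\mathcal O(\epsilon\|\mathbf p\|)$ for $j=\ell,\ell+1$. On $\partial H_L$ this error is $\mathcal O(\epsilon^{1/2})$. The polynomial contributes nothing to the contour integral, while

$$\frac1{2\pi i}\oint_{\partial H_L}\varphi\,g_{j1}\,dz=w_j^tE\varphi(A)r_0.$$

It remains to estimate the integral over $\partial H_S$. Let $Z_S$ be the union of the small components that meet $H$. Each contains an eigenvalue, so $Z_S\subset\Omega_\delta$. By Cauchy's theorem we may replace $\partial H_S$ with $\partial Z_S$. This boundary lies in $X(H)$, and $\|\mathbf p\|\ge K$ on it. By (23), $|\chi_j|\preceq\epsilon^{1/2}$ there.

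The boundary consists of arcs of $\partial H$ and of the curve $\|\mathbf p\|^2=K^2$ within $|z|\le2$. A line meets that curve at most $2m$ times, so Crofton's formula bounds the total length by $1+4\pi m$. This proves (29).

Now $A^{-1}q(A)r_0=q(A)x$, and $\|q(A)r_0\|\le\|q(A)x\|$ by (6). So in each case the main term in (29) is at most $\kappa\mu\|q(A)x\|$ in modulus. Substituting in (24), (26) and (27) proves (28). □

Multiplying (28) by $\|A^{-1}\|$ bounds the error. For $\epsilon=0$ we obtain

$$\|x-x_k\|\le8\kappa\mu^2\|A^{-1}\|\inf_{v\in\mathcal V_k}\|x-v\|.$$

This has the form of (2), but it involves only the inf-sup constant $1/\|A^{-1}\|$ of the whole space. The numbers $\theta$, $\nu$ and $\mathcal R$ affect the required precision, and not the constant in the leading term of (28).

**COROLLARY 4.4.** *Let the nonsingular matrix $A$ have Jordan decomposition $SJS^{-1}$, with blocks of size at most $d$. Let a run of length $m=k+1$ be computed as in Lemma 2.1, and let $x_k$ be formed by a backward stable solve. There is an absolute constant $C'$ such that, if $k$ is retained and*

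$$\log(1/\mathbf u)\ge C'\left(d\log(nm/\delta)+\log(\operatorname{cond}(S)\,\mu\nu/\theta)\right),$$

*then (28) holds with $\epsilon=\mathbf u^{1/2}$ and with $\operatorname{cond}(S)$ in place of $\kappa$.*

*Proof.* We have $\kappa\le\operatorname{cond}(S)$ and $\mathcal R\le2\operatorname{cond}(S)\tau^{-d}$. Take $N=\mu\nu\mathcal R/\theta$. For large $C'$, the errors in Lemma 2.1 and in (7) are at most $\mathbf u^{1/2}\le N^{-C}$. Apply Theorem 4.3. □

## 5. The Effect of Strong Nonnormality.

For a highly nonnormal matrix, $\mathcal R$ may be exponentially large. It is natural to try a neighborhood of the field of values in place of the discs, since the resolvent is moderate outside it. We show that Theorem 4.2 then fails. The example satisfies the error model (4)–(6); we do not claim that a particular rounding mode produces it.

**THEOREM 5.1.** *There is an absolute constant $C_0$ with the following property. For all integers $p,m\ge1$, there is a complex matrix $A$ of order at most $2m+2$ whose field of values lies in $\operatorname{Re}z\ge1/(64p^4)$. It has a $C_02^{-p}$-run of length $m$ satisfying (6) with $\mu=C_0$ and $\theta=1/34$, in which every $T_k$ is nonsingular and*

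$$\|r_0-AV_kT_k^{-1}e_1\|\ge\|r_0\|/C_0,\qquad1\le k\le m.$$

*Proof.* Put $t=p^{-2}$ and $h=t^2/32$, and define

$$\psi(\xi)=\frac t{1+t-\xi},\qquad f(\xi)=(1-\xi^p\psi(\xi))^p.$$

For $|\xi|\le1$ we have $|1-\xi^p\psi|\le|1-\psi|+p|\psi||1-\xi|\le1+pt$, so $|f|\le e$. If also $\operatorname{Re}\xi\ge1-h$, then $|1-\xi|\le t/4$. Both terms of the middle expression are then at most $1/4$, so $|f|\le2^{-p}$. For $|\xi|\le1/2$ we have $f=1+O(2^{-p})$.

The map $\xi=(16\zeta+\zeta^{-1})/17$ sends $|\zeta|=1$ to an ellipse in the closed unit disc. Let $D$ be the part of its interior with $\operatorname{Re}\xi<1-h$. Its boundary consists of an elliptic arc $\Sigma$ and a chord. Let $\mathcal H$ be the closure of the polynomials in $L^2(\partial D)$, with arc length measure. Multiplication by $(1-\xi)/2$ is an operator $\mathcal A$ on $\mathcal H$, with norm at most one and field of values in $\operatorname{Re}z\ge h/2$.

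Define vectors and linear functionals by

$$v_j=\sum_{i=0}^{j-1}\zeta^{j-1-i}(16\zeta)^{-i},\qquad w_j(\varphi)=\frac{17}{16}\cdot\frac1{2\pi i}\int_\Sigma f\,\zeta^{-j}\varphi\,d\xi.$$

Each $v_j$ is a polynomial in $\xi$. For $j\ge1$, its modulus on the ellipse lies between $14/15$ and $16/15$. Hence $\|v_j\|$, $1/\|v_j\|$ and $\|w_j\|$ are bounded by an absolute constant.

Both recurrences (4) hold exactly with $\alpha_j=1/2$, $\gamma_j=-8/17$ and $\beta_j=-1/34$, except for an extra multiple of the functional $w_0$ at $j=1$. By Cauchy's theorem, $w_0$ is an integral over the chord. So $\|w_0\|=O(2^{-p})$, and we count this term as $\tilde f_1$.

Completing $\Sigma$ to the whole ellipse gives

$$w_j(v_l)=\frac1{2\pi i}\oint_{|\zeta|=1}f\,\zeta^{-j}\left(\zeta^l-(16\zeta)^{-l}\right)\frac{d\zeta}\zeta+O(2^{-p}).$$

Move the contour to $|\zeta|=1/4$, where $|\xi|<1/2$. For $|j-l|\le1$, the factor multiplying $f\,d\zeta/\zeta$ is at most 8 in modulus there. So $f$ may be replaced by 1 with an error $O(2^{-p})$. The integral is then 1 for $j=l$ and 0 otherwise, which proves (5).

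Let $A$ be the orthogonal compression of $\mathcal A$ to the span of $v_1,\dots,v_{m+1}$ and the Riesz representers of $w_1,\dots,w_{m+1}$. This preserves (4)–(6) and the bound on the field of values. The first recurrence remains exact, and $P_{k+1}(0)$ is the value of $v_{k+1}$ at $\xi=1$, which lies in $[1,16/15]$. So $T_k$ is nonsingular, and the residual $v_{k+1}/P_{k+1}(0)$ is bounded below as claimed. □

Take $\delta=1/(128p^4)$ and $m=p^9$. Outside the $\delta$-neighborhood of the field of values, the resolvent norm is at most $1/\delta$. On that neighborhood, $(1-\delta z/4)^k$ is exponentially small in $p$ for $k\ge m-2$. The numbers $n,m,\mu,1/\theta,1/\delta$ are polynomially bounded in $p$, and $\epsilon=O(2^{-p})$. Nevertheless, the residuals stagnate.

Thus no analysis based only on (4)–(6) can give a field of values version of Theorem 4.2 with logarithmically many bits. The example has $\nu=16^m$, so it leaves open whether such a version exists for balanced runs.
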